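# On the Escape Depth in Simulated Annealing: Depth One Is Hard to Exploit and Hard to Recognise

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALBRECHT and WONG [1] state that logarithmic simulated annealing is in an optimum with probability $1-\varepsilon$ after $n^{O(\Gamma)}+\log^{O(1)}(1/\varepsilon)$ transitions, where $n$ bounds the size of neighbourhoods and $\Gamma$ the escape depth of local minima. We show that no algorithm meets such a bound unless NP = RP. We consider vertex covers under insertion and deletion of single vertices. Every graph can be transformed, with linear growth in size and a known shift of the optimum, into a graph of maximum degree three with $\Gamma\le 1$. On these instances the optimum is therefore NP-hard to approximate within some constant factor, and under the Exponential Time Hypothesis it cannot be computed in time $2^{o(n)}$. We also prove that, for some constant $\eta>0$, it is PSPACE-complete to distinguish $\Gamma\le1$ from $\Gamma>\max(1,\eta n)$ in graphs of maximum degree three.

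## 1 Introduction

The failure of local search is usually blamed on deep local minima. For simulated annealing, B. HAJEK [11] made this precise in the limit: the schedule $\Gamma/\ln(k+2)$ leads to optimum solutions exactly when $\Gamma$ is at least the maximum escape depth. ALBRECHT and WONG [1] state a finite-time version with run-time $n^{O(\Gamma)}+\log^{O(1)}(1/\varepsilon)$; see also [2]. They propose to derive complexity bounds from estimates of $\Gamma$. This raises two questions. Does a small escape depth make a problem easier for *any* algorithm? And can the depth be estimated?

Known lower bounds do not settle the first question. SASAKI and HAJEK [18] proved that annealing can need exponential time to find a maximum matching, although matchings have depth at most one. This already speaks against the bound of [1]. However, matching is solvable in polynomial time, and by [18] annealing approximates it arbitrarily well. CHEN et al. [5] proved that annealing fails to approximate independent sets, but their theorems do not restrict the depth.

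The complexity of computing the depth was studied by KERN [16], whose conjectures on its relation to the complexity of optimisation were refuted by WOEGINGER [21]. The results closest to our second question are due to HIRAHARA and OHSAKA [12] and GURUSWAMI et al. [10]. They show that the height of the best path between *two given* solutions is PSPACE-hard to approximate. Their positive instances provide one good path, whereas a bound on $\Gamma$ requires a good path from *every* configuration.

We answer both questions in the negative, under standard complexity assumptions. Our main result, Theorem 2, is unconditional: all barriers higher than one can be removed from a vertex cover instance at the cost of a constant factor in size. The resulting graph is subcubic, i.e., of maximum degree three, and every configuration has an escape path of linear length to an optimum. Hence the PCP theorem holds for instances of depth at most one. Theorem 3 shows that distinguishing depth at most one from linear depth is PSPACE-complete. Both results are extremal in $\Gamma$, since depth zero makes the problem trivial and the depth never exceeds $n$.

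Our construction keeps two solutions and evaluates only the better one, so that the other can be rewritten at no cost. Several copies, one of which is exempt from checking, are also used in [10], where a single variable of unbounded degree selects that copy. Our task is to build a selector of bounded degree and linear size that creates no deep minima of its own. We use a cascade of shrinking expanders, in the spirit of SPIELMAN's codes [20], and repair it by a unique-neighbour argument as for expander codes [19].

## 2 Preliminaries

We use the configuration space from the Example of [1], without its restriction on the length of the optimum.

**Example** Configurations are the subterms of $y_1\cdots y_n$ that reject all given negative examples. A transition deletes or restores one literal, and the objective function $\mathcal Z$ is the length of the term. For a graph $G$ on $n$ vertices, let each edge give the negative example with zeros exactly at its two ends. The configurations are then the vertex covers of $G$.

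We represent a cover by its complement. Thus the configuration space $\mathcal F$ consists of the independent sets $I$ of $G$, and $\mathcal Z(I)=n-|I|$. The neighbourhood $\mathcal N_I$ consists of $I$ and the independent sets that differ from $I$ in one vertex. The set $\mathcal F_{\min}$ contains the independent sets of maximum size $\alpha(G)$. As assumed in [1], the space is connected and reversible, $|\mathcal F|\le2^n$, $|\mathcal N_I|\le n+1$, and $\mathcal Z$ differs by exactly one between distinct neighbours.

**Definition 1** *The depth of $I\notin\mathcal F_{\min}$ is the least $q\ge0$ such that a sequence of neighbours, all of size at least $|I|-q$, leads from $I$ to a larger set. The maximum depth is denoted by $\Gamma(G)$.*

At step $k$, annealing proposes a uniform element of $\mathcal N_I$. It accepts an increase of $\mathcal Z$ with probability $e^{-1/c(k)}$, and it accepts all other proposals.

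**Theorem 1** [11] *For $c(k)=\Gamma/\ln(k+2)$, $\Gamma>0$, the probability of $\mathcal F_{\min}$ tends to one for all initial distributions if and only if $\Gamma\ge\Gamma(G)$.*

**Definition 2** *A move inserts a vertex into an independent set, or replaces one of its vertices by another, so that the result is independent. An ascent is a sequence of moves. A graph is flat if an ascent leads from every independent set to a maximum one. It is $\ell$-flat if $\ell$ moves always suffice.*

A replacement is a removal followed by an insertion, so flat graphs satisfy $\Gamma(G)\le1$.

We need four known constructions, all computable in polynomial time.

**(F1)** *Expanders* [14]. For every $\lambda>0$ there is a $d$ such that, for every $m$, there is a $d$-regular multigraph on $m$ vertices whose non-trivial eigenvalues have modulus at most $\lambda d$. Any two sets of more than $\lambda m$ vertices are joined by an edge. If $\lambda\le1/2$, at least $d|S|/4$ edges leave each set $S$ with $|S|\le m/2$.

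**(F2)** *Unique-neighbour expanders.* There is a constant $0<\delta<1/2$ with the following property. For every power of two $m\ge2$, there is a bipartite graph of bounded degree, with $m$ left and $m/2$ right vertices, in which every left set $S$ with $0<|S|\le2\delta m$ has a right vertex adjacent to exactly one element of $S$.

To obtain it, take the lossless expander of [4] with $m/4$ right vertices, constant left degree $d$ and expansion $3d/4$. Expansion above $d/2$ forces a unique neighbour. Splitting the right vertices into pieces of degree at most $4d$ preserves this and gives at most $m/2$ pieces, which we pad with isolated vertices. For bounded $m$, the claim is void if $\delta$ is small.

**(F3)** *Superconcentrators* [9]. For every $m$ there is an acyclic digraph with $m$ inputs, $m$ outputs and $O(m)$ nodes and arcs, in which any $r$ inputs are joined to any $r$ outputs by $r$ node-disjoint paths. Replacing nodes by binary in-trees and out-trees makes the degree bounded.

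**(F4)** *Assignment testers* [6]. There is a constant $\kappa>0$ such that every satisfiable Boolean circuit can be turned into a system of constraints on two variables each. The variables are the input bits and auxiliary variables over a fixed alphabet. Every accepted input extends to a solution. An assignment whose input part has relative distance $\rho$ from the accepted inputs violates at least a fraction $\kappa\rho$ of the constraints.

## 3 Complexity Analysis

The idea is easiest to see for unrestricted conjunctions. Their terms are the hitting sets of the zero sets $A_1,\dots,A_m\subseteq V$ of the negative examples. Take a new instance on $V\times V$ with the $m^2$ zero sets $(A_i\times V)\cup(V\times A_j)$. A set of pairs is feasible exactly when one of its two projections is a hitting set, so the optimum is unchanged.

Starting from a non-optimal feasible set, keep a feasible projection fixed and rewrite the other one, pair by pair, into an optimum solution. Then some pair can be deleted, at the latest when the rewriting is complete. The new instance thus has depth at most one. By the $(1-\varepsilon)\ln m$ hardness of set cover [7], conjunctions with $M$ negative examples and depth at most one are NP-hard to approximate within $(1/2-\varepsilon)\ln M$.

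This construction squares the size and produces large zero sets. We now obtain the same effect for subcubic graphs and in linear size. First we check that the usual splitting of vertices respects depth.

**Lemma 1** *From a graph $G$ with $n$ vertices and $e$ edges one can compute a subcubic graph $G^\circ$ with $O(n+e)$ vertices and an integer $K^\circ$ such that $\alpha(G^\circ)=K^\circ+\alpha(G)$ and $\Gamma(G^\circ)\ge\Gamma(G)$. If $G$ has bounded degree and is $\ell$-flat, then $G^\circ$ is $O(n+\ell)$-flat.*

**Proof:** Replace $v$ by a path on $2d_v-1$ vertices, where $d_v=\max(1,\deg v)$. Call the vertices in odd positions ports. For each edge $uv$, join a port of $u$ to a port of $v$, using no port twice. Let $K^\circ=\sum_v(d_v-1)$.

For an independent set $I$ of $G$, let $I^\circ$ consist of the ports of all $v\in I$ and the even vertices of all other paths. For an independent set $J$ of $G^\circ$, let $\mathrm{pr}(J)$ consist of those $v$ whose ports all lie in $J$. Both sets are independent, and

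$$|I^\circ|=K^\circ+|I|,\qquad |J|\le K^\circ+|\mathrm{pr}(J)|.$$

This determines $\alpha(G^\circ)$. It also shows that an escape path from $I^\circ$ projects to an escape path from $I$ with no greater loss.

An ascent leads from $J$ to $\mathrm{pr}(J)^\circ$. On each path that has an unoccupied port, proceed outwards from this port. Insert each missing even vertex, replacing its outer neighbour if necessary.

It remains to simulate, starting from $I^\circ$, a move that inserts $v$ and possibly removes $u$. Choose a port $a$ of $v$, namely the one facing $u$ if $uv$ is an edge. Shift the even vertices of the path of $v$ away from $a$, outermost first, so that all other ports of $v$ become occupied. Then insert $a$. If $u$ is to be removed, let $a$ replace a port of $u$, namely the adjacent one if there is one, and treat the path of $u$ as above. This takes at most $d_u+d_v$ moves. **q.e.d.**

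We turn to the main construction. Its input is a graph $G$ of bounded degree on a set $V$, together with a symmetric *conflict* relation of bounded degree on $V$. The relation will be empty for Theorem 2.

**Definition 3** *Let $X,Y$ be independent sets of $G$. We call $Y$ a reply to $X$ if $|Y|\ge|X|$ and no element of $Y$ is in conflict with an element of $X$.*

We build a graph $G^*$ from cells and links. A *cell* is a clique, and its vertices are its *states*. With respect to an independent set, a cell is either *empty* or in one of its states. It is *active* if it is in a state other than 0. A vertex *requires* a cell if it is adjacent to state 0 of that cell. Note that an empty cell satisfies every requirement.

Let $m$ be the least power of two with $m\ge|V|$. Take a complete binary tree with $2m$ leaves and levels $T_0,\dots,T_h$, where $T_0$ is the set of leaves. Regard $V$ as a subset of $T_1$. For $1\le i<h$, place a graph (F2) between $T_i$ and $T_{i+1}$, and let $U(v)\subseteq T_{i+1}$ be the set of neighbours of $v\in T_i$ in this graph. For the root, $U(v)=\emptyset$.

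There are two *sides* $s\in\{1,2\}$, and we write $\bar s=3-s$. Side $s$ has the following cells:

- $x_v^s$ for $v\in V$, with states 0 and 1;
- $c_v^s$ for every tree node $v$, with states 0 and 1;
- $p_v^s$ for every inner tree node $v$, with state 0 and one state $u$ for each child $u$ of $v$.

The edges between cells are as follows.

- **(a)** $(x_u^s,1)$ is adjacent to $(x_v^s,1)$ if $uv$ is an edge of $G$, and to $(x_v^{\bar s},1)$ if $u,v$ are in conflict.
- **(b)** For leaves $u,v$, the state $(c_u^1,1)$ is adjacent to $(c_v^2,1)$ if $uv$ is an edge or loop of an expander (F1) on $T_0$ with $\lambda=\delta$.
- **(c)** For inner nodes $v$, the state $(c_v^s,1)$ requires $c_u^s$ for both children $u$.
- **(d)** $(p_v^s,u)$ requires $c_u^s$ and all $p_w^s$ with $w\in U(v)$.

Next, take a superconcentrator with $\nu$ nodes whose inputs and outputs are both indexed by $V$. Form an auxiliary graph, whose edges we call *links*. Each node $z$ gives two points $z^-,z^+$ and the link $z^-z^+$. Each arc $(y,z)$ gives the link $y^+z^-$. Attach two pendant links $\xi_v^1,\pi_v^1$ at the point $z^-$ of input $v$, and two pendant links $\xi_v^2,\pi_v^2$ at the point $z^+$ of output $v$. The links are the remaining vertices of $G^*$.

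- **(e)** Two links are adjacent if they share a point. The link $\xi_v^s$ requires $x_v^s$, and $\pi_v^s$ requires $p_v^s$.

The graph $G^*$ has bounded degree and $O(|V|)$ vertices. Let $K$ be the number of cells plus $\nu$. For an independent set $I$ of $G^*$, put

$$X_s(I):=\{v\in V:(x_v^s,1)\in I\}.$$

Informally, the links measure the smaller of the two solutions $X_1,X_2$, unless the cells $p^s$ exempt side $s$ from being measured. The cells $c^s$ prevent both sides from being exempt.

**Lemma 2** *The auxiliary graph has the following properties.*

*(i) A matching with $r$ pendant links on some side has at most $\nu+r$ links.*

*(ii) Given $r$ disjoint pendant links on each side, some matching of size $\nu+r$ has exactly these pendant links.*

*(iii) If $M,M'$ are matchings with $|M|\le|M'|$, an ascent of at most $|M'|$ moves within $M\cup M'$ leads from $M$ to a matching with the size and the pendant links of $M'$.*

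**Proof:** (i) Every link, except for the pendant links of side 1, contains one of the $\nu$ points $z^+$. Side 2 is symmetric.

(ii) Take the given links, the arcs of $r$ disjoint paths between the corresponding inputs and outputs, and $z^-z^+$ for all unused nodes $z$. A path with $j$ nodes contributes $j+1$ links.

(iii) Switch $M$ along all path components of $M\triangle M'$, and call the result $M''$. The cycle components are even and contain no pendant links. Hence $M''$ has the size and the pendant links of $M'$.

As long as $M\ne M''$ and $|M|\le|M''|$, some path of $M\triangle M''$ ends in a link of $M''$. This link meets at most one link of $M$. Insert it and remove the link it meets. If it meets none, remove any link of $M\setminus M''$, provided there is one. This move preserves $|M|\le|M''|$ and decreases $|M''\setminus M|$, and the difference remains a union of paths. **q.e.d.**

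**Definition 4** *An independent set of $G^*$ is $s$-normal if no cell is empty, all cells $c^s,p^s$ are in state 0, and all cells $c^{\bar s},p^{\bar s}$ are active.*

In an $s$-normal set $I$, the only possible pendant links on side $s$ are the $\xi_v^s$ with $v\in X_s(I)$. Lemma 2(i) gives

$$(1)\qquad |I|\le K+|X_s(I)|.$$

By Lemma 2(ii), for every independent set $X$ of $G$, equality is attained by some $s$-normal set with $X_s=X$ and $X_{\bar s}=\emptyset$. It uses the links $\xi_v^s,\pi_v^{\bar s}$ for $v\in X$.

An arbitrary independent set may leave cells empty in order to evade requirements. The central step is that all such defects can be repaired without loss.

**Lemma 3** *From every independent set $I$ of $G^*$, an ascent of $O(|V|)$ moves leads to an $s$-normal set, for some $s$, without changing $X_1$ or $X_2$.*

**Proof:** By (b), some side $s$ has at most $\delta|T_0|$ active leaf cells. We omit the superscript $s$.

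*Step 1.* Going up the tree level by level, we put every empty cell $c_u$ into state 0. There is no obstacle at the root. Otherwise, let $v$ be the parent and $u'$ the sibling of $u$. The only possible obstacles are $(c_v,1)$ and $(p_v,u)$.

If both are present, then $c_{u'}$ is not in state 0, by (c). We can therefore first replace $(p_v,u)$ by $(p_v,u')$, whose other requirements are the same. Now at most one obstacle is present, and one move inserts $(c_u,0)$. This move can empty only a cell on the next level.

After Step 1, no cell $c_u$ is empty and none has been activated. By (c), all leaves below an active $c_u$ are active. By (d), at least half of the leaves below an active $p_v$ are active. The sets $P_i=\{v\in T_i:p_v\text{ is active}\}$ therefore satisfy

$$(2)\qquad |P_i|\le2\delta|T_i|,\qquad 1\le i\le h.$$

In particular, $P_h=\emptyset$.

*Step 2.* While some $P_i$ is non-empty, take the largest such $i$. By (2) and (F2), some $w\in T_{i+1}$ lies in $U(v)$ for exactly one $v\in P_i$. The cell $p_w$ is not active, by the choice of $i$. It is not in state 0, by (d). So it is empty.

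Since $i+1\ge2$, no link requires $p_w$. The state of $p_v$ is thus the only obstacle to $(p_w,0)$, and we replace it by $(p_w,0)$. This decreases the number of active cells and preserves (2).

*Step 3.* No cell $p_v$ is active now. Put all empty cells $p_v$, and all empty cells $x_v^1,x_v^2$, into state 0. In each case the only possible obstacle is the single pendant link that requires the cell, so one move suffices.

*Step 4.* Put the cells $c^s$ into state 0 from the root downwards. Then activate the cells $c^{\bar s}$ from the leaves upwards, and the cells $p^{\bar s}$ from the root downwards. In this order, no new state has an obstacle outside its own cell.

Each step takes $O(|V|)$ moves. **q.e.d.**

Lemma 3 and (1) imply, for every independent set $I$ of $G^*$,

$$(3)\qquad |I|\le K+\max\{|X_1(I)|,|X_2(I)|\}.$$

It follows that $\alpha(G^*)=K+\alpha(G)$.

**Lemma 4** *Let $I$ be $s$-normal and let $Y$ be a reply to $X=X_s(I)$. An ascent of $O(|V|)$ moves leads from $I$ to an $\bar s$-normal set of size $K+|Y|$ with $X_{\bar s}=Y$.*

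**Proof:** Replace every link $\xi_v^{\bar s}\in I$ by $\pi_v^{\bar s}$. Put all cells $x^{\bar s}$ into state 0, and then put those with index in $Y$ into state 1. This is permitted by (a) and Definition 3.

The current matching has at most $\nu+|X|$ links. By Lemma 2, we can move it to a matching of size $\nu+|X|$ whose pendant links are the $\xi_v^s$ with $v\in X$ and $|X|$ of the $\xi_v^{\bar s}$ with $v\in Y$. All links involved are compatible with the current states.

Now no link that is present requires a cell $p^{\bar s}$. Put these cells into state 0 from level 1 upwards, and perform Step 4 with the sides exchanged. Finally, use Lemma 2 to reach a matching of size $\nu+|Y|$ with pendant links $\xi_v^{\bar s},\pi_v^s$ for $v\in Y$. **q.e.d.**

**Theorem 2** *There are a constant $C$ and a polynomial-time algorithm that maps every graph $G$ with $n$ vertices and $e$ edges to an integer $K'$ and a subcubic graph $G'$ with $n'\le C(n+e)$ vertices, such that $\alpha(G')=K'+\alpha(G)$ and $G'$ is $Cn'$-flat. In particular, $\Gamma(G')\le1$.*

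**Proof:** Let $H=G^\circ$, with the empty conflict relation. A maximum independent set of $H$ is a reply to every independent set. By Lemmas 3 and 4, $H^*$ is flat with ascents of linear length. Take $G'=(H^*)^\circ$ and apply Lemma 1. **q.e.d.**

**Corollary 1** *Consider subcubic $Cn$-flat graphs on $n$ vertices. For some constant $\eta>0$, it is NP-hard to approximate $\min\mathcal Z$ within a factor $1+\eta$. Under the Exponential Time Hypothesis, $\min\mathcal Z$ cannot be computed in time $2^{o(n)}$.*

**Proof:** For some $\gamma>0$, it is NP-hard to distinguish $\alpha(G)\ge t$ from $\alpha(G)<t-\gamma n$ in graphs of bounded degree [3,17]. Theorem 2 preserves this additive gap, and $\min\mathcal Z\le n'=O(n)$. The second claim holds because the hypothesis excludes time $2^{o(n+e)}$ for computing $\alpha(G)$ [15]. **q.e.d.**

In the unconstrained formulation, the last unit of depth disappears as well. Consider

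$$E(y)=\sum_{uv\text{ an edge}}y_uy_v-\sum_vy_v,\qquad y\in\{0,1\}^n.$$

Removing an end of an occupied edge does not increase $E$, so $\min E=-\alpha(G)$. From an independent set of a flat graph, follow an ascent, inserting before removing, and start afresh whenever $E$ drops. Every point is thus joined to a global minimum by single flips that *never increase* $E$. Nevertheless, $\min E$ is NP-hard to approximate within some constant factor.

Theorem 2 of [1] has the additional premise that annealing converges within $n^{O(n)}$ steps. To see that this does not exclude our instances, we use a standard path argument (cf. [13]).

**Lemma 5** *Let $G$ be flat and $c(k)=2/\ln(k+2)$. For every initial distribution, the probability of $\mathcal F_{\min}$ is at least $1-\varepsilon$ after $k\ge2^{O(n)}\varepsilon^{-4}$ steps.*

**Proof:** Put $\theta_k=(k+2)^{-1/2}$, $z=\mathcal Z-\min\mathcal Z$ and $B=(n+1)4^n$. The transition matrix $R_k$ is reversible for the weights $w_k(I)=|\mathcal N_I|\theta_k^{z(I)}$, with conductances $\theta_k^{\max(z(I),z(J))}$. Let $\|\cdot\|_k$ be the norm of $\ell^2(w_k)$, and let $\mathcal E_k$ be the Dirichlet form.

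Every $I$ has a simple path to $\mathcal F_{\min}$ on which $z\le z(I)+1$. If $\varphi$ vanishes on $\mathcal F_{\min}$, the Cauchy–Schwarz inequality gives $\varphi(I)^2\le2^n\theta_k^{-z(I)-1}\mathcal E_k(\varphi)$. Hence $\|\varphi\|_k^2\le(B/\theta_k)\mathcal E_k(\varphi)$. Since all holding probabilities are at least $1/(n+1)$, the restriction of $R_k$ to $\mathcal F\setminus\mathcal F_{\min}$ has norm at most $1-\theta_k/B$. The total weight of $\mathcal F\setminus\mathcal F_{\min}$ is at most $B\theta_k$.

Let $\mathbf a(k)$ be the distribution at step $k$, and put $\varphi_k=\max(\mathbf a(k)/w_k-1,0)$. This function vanishes on $\mathcal F_{\min}$. For $k\ge k_0=(2nB)^2$ we have $B\theta_k\le1$ and

$$w_k/w_{k+1}\le(1+\theta_k^2)^{n/2}\le1+\tau_k,\qquad\text{where }\tau_k:=\theta_k/(2B).$$

Reversibility gives $\varphi_{k+1}\le(1+\tau_k)R_k\varphi_k+\tau_k$ outside $\mathcal F_{\min}$. Since $w_{k+1}\le w_k$,

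$$\|\varphi_{k+1}\|_{k+1}\le(1-\tau_k)\|\varphi_k\|_k+\tau_k.$$

Initially, $\|\varphi_{k_0}\|_{k_0}^2\le\theta_{k_0}^{-n}=2^{O(n^2)}$. Therefore $\|\varphi_k\|_k\le2$ for all $k\ge2^{O(n)}$. The probability of $\mathcal F\setminus\mathcal F_{\min}$ is then at most $B\theta_k+2\sqrt{B\theta_k}$, which proves the claim. **q.e.d.**

The instances of Corollary 1 thus meet the assumptions of [1] with $\Gamma=2$ and any fixed $\varepsilon$. On them, the run-time stated in [1] would imply NP = RP. So would a run-time $n^{F(\Gamma)}$, for any function $F$ and any randomised algorithm, even if only a $(1+\eta)$-approximation is required.

We now turn to estimating $\Gamma$. Here the conflict relation will force successive replies to follow a computation. Let $A=\{0,1\}^3$. For a word $w$ over $A$, let $\chi(w)$ be the third bit of its first symbol. The next lemma combines (F4) with the reductions of [8] and [17].

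**Lemma 6** *Given a circuit recognising a non-empty set $L\subseteq A^{r_0}$, one can compute in polynomial time an integer $t$, a multiple $r$ of $r_0$, and a graph $G$ of bounded degree with $O(r)$ vertices, with the following properties. For each position, $G$ contains $r/r_0$ visible cells with state set $A$. Let $D(X,w)$ count the visible cells that are empty or differ from $w$ in the independent set $X$.*

*(i) Every $w\in L$ has an independent set $X_w$ with $|X_w|=t+\chi(w)$ and $D(X_w,w)=0$.*

*(ii) For every independent set $X$, some $w\in L$ satisfies $|X|\le t+\chi(w)-D(X,w)$.*

**Proof:** Let (F4) produce $e$ constraints, and put $r=er_0$. We form $2r$ tests: $r_0$ copies of each constraint, and $e$ *reading tests* for each position. A reading test involves the three bits of its position and always accepts.

Each test becomes a cell whose states are its accepted assignments. For each variable, place an expander (F1) with $\lambda=1/2$ on the tests containing it. Along its edges, join the states that give the variable different values. Call this graph $Q$.

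Suppose an independent set of $Q$ leaves $y$ cells empty. Assign to each variable a value that is most frequent among its non-empty cells, or any value if there are none. The cells giving it some fixed other value form at most half of its expander, and all edges leaving them end in empty cells. By (F1), the variable has at most four times as many deviating cells as empty cells. A test involves at most three variables, so all but $13y$ cells are non-empty and agree with the assignment.

The assignment therefore violates at most a fraction $13y/r$ of the constraints. By (F4), it differs from some $w\in L$ in at most $39y/(\kappa e)$ positions. With $W=\lceil14+39/\kappa\rceil$, all but $(W-1)y$ reading cells show the symbol of $w$.

The graph $G$ consists of $W$ copies of $Q$, one visible cell for each reading test, and one further vertex $g$. A visible state is adjacent to all different states of the corresponding reading cell in every copy. Fix a reading test for the first position, and join $g$ to its states with third bit 0 in every copy. Put $t=(2W+1)r$. Part (i) follows from (F4).

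For (ii), choose a copy of $Q$ with the least number $y$ of empty cells, and obtain $w$ from it as above. If $y'$ visible cells are empty, then $D(X,w)\le(W-1)y+y'$. Hence

$$|X\setminus\{g\}|\le t-Wy-y'\le t-y-D(X,w).$$

If $g\in X$, then $y\ge1$ or $\chi(w)=1$. This proves (ii). **q.e.d.**

**Theorem 3** *There is a constant $\eta>0$ such that it is PSPACE-complete to distinguish flat subcubic graphs from subcubic graphs with $\Gamma(G)>\max(1,\eta n)$, where $n$ is the number of vertices.*

**Proof:** The depth can be computed in polynomial space by Savitch's theorem. For hardness, take a deterministic polynomial-space machine and an input. Let strings $a\in\{0,1\}^k$ encode a machine configuration together with a step counter long enough for the whole computation. Let $a_0$ be the initial string, and call $a$ a *goal* if its configuration is accepting. Goals exist for every input.

Put $S(a)=a$ for goals. For other strings, put $S(a)=a_0$ if $a$ is malformed, is rejecting, or has a full counter. Otherwise $S$ performs one step and increments the counter. Call $a$ *live* if its orbit under $S$ contains a goal. Then $a$ is live exactly when $S(a)$ is. If the input is accepted, every string is live. If it is rejected, $a_0$ is not live.

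Let $\mathrm{Enc}$ be an explicit binary linear code of length $O(k)$ and constant relative distance $\beta>0$ [19]. For $b\in\{a,S(a)\}$, define a word $w(a,b)$ whose positions are the pairs $(i,j)$ of code positions. Its symbol at $(i,j)$ is

$$\big(\mathrm{Enc}(a)_i,\ \mathrm{Enc}(b)_j,\ [a\text{ is a goal}]\big).$$

The set $L$ of these words is recognised in polynomial time. Apply Lemma 6 to obtain $G$, so that $\alpha(G)=t+1$. By padding, we may assume $\beta^2r\ge8$.

Two states of the same visible cell are in conflict if they differ in *both* of their first two bits. There are no other conflicts. Distinct words of $L$ differ on at least $\beta r$ visible cells. The words $w(a,b)$ and $w(a',b')$ have no conflict if $a=a'$ or $b=b'$. Otherwise they are in conflict on at least $\beta^2r$ visible cells. The reduction outputs $(G^*)^\circ$, which has $O(r)$ vertices.

*Suppose the input is accepted.* Given an independent set $X$ of $G$, choose $w=w(a,b)$ by Lemma 6(ii). Remove from $X_w$ its states in the $D(X,w)$ visible cells where $X$ does not show $w$. The result is a reply to $X$, and $X_w$ is a reply to the result. Further replies follow the pairs

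$$(a,b),\ (b,b),\ (b,S(b)),\ (S(b),S(b)),\ \dots$$

until the first entry is a goal. The last reply has size $t+1$. By Lemmas 3 and 4, $G^*$ is flat, and by Lemma 1 so is $(G^*)^\circ$.

*Suppose the input is rejected.* Let $I_0$ be a 1-normal set of size $K+t$ with $X_1=X_{w(a_0,a_0)}$ and $X_2=\emptyset$. It is not maximum. Put $q=\lfloor\beta^2r/4\rfloor$, and consider any sequence of neighbours $I_0,I_1,\dots$ of size at least $K+t-q$.

Call side $s$ *heavy* at time $j$ if $|X_s(I_j)|\ge t-q$. By (3), some side is heavy at every time. Lemma 6(ii) attaches to each heavy side a word with $D\le q+1$. Since $2q+3<\beta^2r$, we have two facts:

- The word is unique, and it does not change while the side remains heavy.
- If both sides are heavy, their words share the first or the second entry. Otherwise an edge of type (a) would lie inside $I_j$.

A transition changes at most one of $X_1,X_2$. So if a side ceases to be heavy, the other side is heavy both before and after that transition. By induction, the word of a heavy side never has a live entry, and hence has $\chi=0$. Lemma 6(ii) and (3) give $|I_j|\le K+t$ for all $j$.

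Thus $I_0$ has depth greater than $q$, where $q\ge2$ and $q=\Omega(r)$. By Lemma 1, the same lower bound holds for $\Gamma((G^*)^\circ)$. **q.e.d.**

## 4 Concluding Remarks

For vertex covers, depth zero means that deleting literals greedily gives an optimum. Depth one already contains every instance, up to a constant factor in size, even if the degree is three and all escape paths have linear length. Unless NP = RP, a bound of the form $n^{F(\Gamma)}$ therefore needs assumptions beyond those of [1]. Unless P = PSPACE, $\Gamma$ itself cannot be approximated in polynomial time within a factor $o(n)$.

We have not optimised the constants $\eta$. For unrestricted conjunctions with $M$ negative examples and depth one, the factor $(1/2-\varepsilon)\ln M$ is NP-hard, while the greedy algorithm achieves $1+\ln M$. We do not know whether depth one allows an improvement within this range.
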